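\documentclass[11pt,a4paper]{amsart}
\usepackage{amssymb}
\usepackage[margin=2.7cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{question}{Question}
\newcommand{\intronum}{}
\newtheorem*{introthm}{Theorem \intronum}
\newenvironment{maintheorem}[1]
  {\renewcommand{\intronum}{\ref{#1}}\begin{introthm}}{\end{introthm}}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\TA}{\mathbb{TA}}
\newcommand{\Q}{\mathrm{Q}}
\newcommand{\eps}{\varepsilon}
\newcommand{\stirling}[2]{\genfrac{[}{]}{0pt}{}{#1}{#2}}
\DeclareMathOperator{\cut}{cut}

\title{Face numbers of random max-linear Bayesian networks}
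\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The identifiable parameters of a max-linear Bayesian network correspond to the
facets of a polytrope. We count faces of polytropes whose coefficients are
independent and uniform on $[0,1]$. For the complete directed acyclic graph
(DAG) on $n$ nodes, the expected number of facets is asymptotic to
$n(\log n)^3/12$, and the expected number of vertices exceeds $3^n$ for large
$n$. For the complete digraph we compute all expected face numbers exactly, in
terms of Stirling numbers. Despite having twice as many inequalities, it gives
on average only about $n\log n$ facets and $n^n/n!$ vertices. For coefficients
uniform on $[0,b]$, the expected number of identifiable parameters of the
complete DAG has a phase transition at $b=1$, from quadratic to linear growth.
\end{abstract}

\maketitle

\section{Introduction}

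Max-linear Bayesian networks (MLBNs), due to Gissibl and Kl\"uppelberg
\cite{GK}, model the propagation of extreme events along a directed acyclic
graph $G=([n],E)$. Each edge carries a positive coefficient $a_{ij}$, and the
observed variables are built from independent innovations $Z_i$ by
\[
  X_i=\bigvee_{j\to i\in E}a_{ij}X_j\vee Z_i ,
\]
where $\vee$ is the maximum. In terms of the weights $w(j\to i)=-\log a_{ij}$,
the vector $-\log X$ lies in the \emph{polytrope}
\begin{equation}\label{eq:Q}
  \Q(G,w)=\{\,x\in\RR^n/\RR\mathbf 1 \mid
  x_i-x_j\le w(j\to i)\text{ for all }j\to i\in E\,\}.
\end{equation}
Am\'endola and Ferry \cite{AF} classified the combinatorial types of these
polytropes. They showed that the facets correspond to the edges of the
\emph{weighted transitive reduction} $G^\flat_w$, which keeps an edge when it is
the unique shortest path between its endpoints. These are also the edges whose
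coefficients can be identified from the distribution of $X$ \cite{GKL,AF}.

A classification does not say which polytropes are likely to occur. We ask:
\emph{if the coefficients are drawn at random, how many of them are
identifiable, and how many faces does the polytrope have?} Our basic model takes
the coefficients independent and uniform on $[0,1]$. Equivalently, the weights
are independent exponential variables of mean one, and we then speak of
\emph{exponential weights}. We write $f_k(G)$ for the number of faces of
$\Q(G,w)$ of \emph{codimension} $k$. Thus $f_1$ counts facets and $f_{n-1}$
counts ordinary vertices.

\begin{example}\label{ex:triangle}
Let $\kappa_n$ be the complete DAG, with edges $j\to i$ for $j<i$. In
$\kappa_3$ the edges $1\to2$ and $2\to3$ always give facets. The edge $1\to3$
does so if $w(1\to3)<w(1\to2)+w(2\to3)$, which has probability $3/4$ for
exponential weights. Hence $\EE f_1(\kappa_3)=11/4$ and
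$\EE f_2(\kappa_3)=7/4$.
\end{example}

The extremal face numbers are known. A polytrope of $\kappa_n$ has at most
$\binom n2$ facets, and its number of vertices is at most a Catalan number, by a
volume computation of Gelfand, Graev and Postnikov \cite{GGP}; see Ferry
\cite[Lemma 2.5]{Ferry}, who also tests estimators on networks with independent
random weights. Our first result shows that with exponential weights only a
vanishing fraction of the parameters is identifiable.

\begin{maintheorem}{thm:facets}
For exponential weights,
\[
  f_1(\kappa_n)=\tfrac1{12}\,n\log^3 n-\tfrac18\,n\log^2n\,\log\log n+R_n,
  \qquad \EE|R_n|=O(n\log^2n).
\]
\end{maintheorem}

The proof also says which edges are identifiable. Up to a negligible set, they
are the edges $j\to j+d$ of weight below roughly $(\log d)^2/(4d)$. We deduce
the asymptotic number of faces of each fixed codimension
(Corollary~\ref{cor:codim}). The leading term for facets is unchanged for any
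law of positive weights with $\PP(w\le t)\sim\lambda t$ at zero, $\lambda>0$.
In particular it is unchanged if each edge is deleted with a fixed probability
less than one (Corollary~\ref{cor:universal}).

Optimal paths in randomly weighted complete DAGs have been studied as last
passage percolation, see Foss, Martin and Schmidt \cite{FMS} and the survey
\cite{FKMR}. The central case there is the one where optimal paths have linearly
many edges, which for us requires coefficients larger than one. Exponential
weights lie exactly on the boundary of that regime.

\begin{maintheorem}{thm:phase}
Let the coefficients on $\kappa_n$ be independent and uniform on $[0,b]$, with
$b$ fixed. If $b<1$, then $\EE f_1(\kappa_n)\sim(1-b)\binom n2$. If $b>1$, then
$\EE f_1(\kappa_n)\sim c(b)\,n$ for a finite constant $c(b)$, and
$c(b)\sim\frac1{12}\log^3\frac1{b-1}$ as $b\downarrow1$.
\end{maintheorem}

The bounded polytropes of Joswig and Kulas \cite{JK} arise from
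\eqref{eq:Q} for the complete digraph $K_n$. Their facets appear in the
literature on random shortest paths as \emph{essential edges}. For exponential
weights the expected distance between two nodes of $K_n$ is $H_{n-1}/(n-1)$,
where $H_m$ is the harmonic number \cite{DP,Janson}. This gives
$\EE f_1(K_n)=nH_{n-1}$, see also Peres, Sotnikov, Sudakov and Zwick
\cite{PSSZ}. We know of no corresponding result for the other face numbers. We
give a formula for all of them, valid for any digraph in which some node reaches
every node (Theorem~\ref{thm:formula}). For $K_n$ it factors completely.

\begin{maintheorem}{thm:stirling}
For exponential weights,
\[
  \sum_{k=0}^{n-1}\EE f_k(K_n)\,q^k=\prod_{m=1}^{n-1}\Bigl(1+\frac{nq}{m}\Bigr).
\]
In particular, the expected number of vertices is $n^n/n!$.
\end{maintheorem}

Discarding half of the inequalities therefore \emph{raises} the expected number
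of facets, by a factor asymptotic to $(\log n)^2/12$. For vertices the effect is
exponential, since $n^n/n!\le e^n$.

\begin{maintheorem}{thm:vertices}
For exponential weights, the limit
$\gamma=\lim_n(\EE f_{n-1}(\kappa_n))^{1/n}$ exists, and $3<\gamma\le4$.
\end{maintheorem}

We do not determine $\gamma$ exactly.

\subsection*{Outline}
Section~\ref{sec:prelim} describes the faces of generic polytropes.
Section~\ref{sec:expected} contains the exact formulas. We treat the facets of
the complete DAG in Section~\ref{sec:facets} and its vertices in
Section~\ref{sec:vertices}, and end with some open questions.

\section{Tropical preliminaries}\label{sec:prelim}

We write $\TA^{n-1}=\RR^n/\RR\mathbf 1$ for tropical affine space, and normalize
its Lebesgue measure by fixing one coordinate. Let $G=([n],E)$ be a weakly
connected digraph without loops or parallel edges; opposite edges are allowed.
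Forests, trees and cycles are sets of edges of $G$ that have the respective
property when directions are ignored.

Assume that $G$ is acyclic or that all weights are positive. Then $\Q(G,w)$ is
full-dimensional, and it contains no line because $G$ is connected. An edge is
\emph{tight} at $x\in\Q(G,w)$ if its inequality in \eqref{eq:Q} is an equality.

\begin{definition}
The weights are \emph{generic} if, on every cycle, the total weight of the
forward edges differs from that of the backward edges.
\end{definition}

Independent weights with densities are almost surely generic. For generic
weights the tight edges at any point form a forest, so their normal vectors
$e_i-e_j$ are linearly independent. Consequently $\Q(G,w)$ is simple, and its
faces of codimension $k$ correspond to the sets of $k$ edges that are
simultaneously tight at some point. We identify vertices with their spanning
trees.

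\begin{proposition}[{\cite[Section 4.1]{AF}}]\label{prop:AF}
An edge $j\to i$ of a weighted DAG defines a facet of $\Q(G,w)$ if and only if
it belongs to $G^\flat_w$, that is, if every other directed path from $j$ to $i$
has strictly larger weight.
\end{proposition}

The \emph{fundamental polytope} of $G$ is the convex hull of $0$ and the vectors
$e_i-e_j$ for $j\to i\in E$. For $\kappa_n$ its normalized volume is
$\frac1n\binom{2n-2}{n-1}$ \cite{GGP}. For generic weights, each vertex of
$\Q(\kappa_n,w)$ gives a unimodular simplex in this polytope, spanned by $0$ and
the normals of its tree. These simplices lie in distinct normal cones, so
\begin{equation}\label{eq:catalan}
  f_{n-1}(\kappa_n)\le\frac1n\binom{2n-2}{n-1}\le 4^n.
\end{equation}

Logarithms are natural. We write $c$ and $C$ for positive absolute constants that
may change from line to line, and $\asymp$ for equality up to such factors.

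\section{Expected face numbers}\label{sec:expected}

In this section the weights are exponential. As is usual for random polyhedra, we
sum over all candidate vertices. The useful feature of our model is that tight
and non-tight edges contribute factors of the same form.

\begin{definition}
For an ordering $\pi$ of $[n]$, let $G_\pi$ be the spanning subgraph of $G$
formed by the edges that point forward in $\pi$. Let $\cut_m(\pi)$ be the number
of edges from the first $m$ nodes of $\pi$ to the remaining nodes. For
$x\in\TA^{n-1}$, let $G_x$ be the spanning subgraph formed by the edges $j\to i$
with $x_j<x_i$, and put
\[
  U(x)=\sum_{j\to i\in E}(x_i-x_j)_+ .
\]
\end{definition}

\begin{lemma}\label{lem:tree}
For every spanning tree $T$ of $G$,
\[
  \PP(T\text{ is a vertex})
  =\int_{\{x\,\mid\,T\subseteq G_x\}}e^{-U(x)}\,dx
  =\sum_{\pi\,:\,T\subseteq G_\pi}\ \prod_{m=1}^{n-1}\frac1{\cut_m(\pi)}.
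\]
\end{lemma}

\begin{proof}
The map $x\mapsto(x_i-x_j)_{j\to i\in T}$ is a unimodular isomorphism
$\TA^{n-1}\to\RR^T$. Hence the point $x$ determined by equality on all edges of
$T$ has density $\prod_{j\to i\in T}e^{-(x_i-x_j)}$ on the set where
$T\subseteq G_x$. Given $x$, each edge $j\to i\notin T$ satisfies its inequality
independently with probability $e^{-(x_i-x_j)_+}$. This proves the first
equality.

On the cone where the coordinates of $x$ increase in the order $\pi$, the
consecutive differences $g_1,\dots,g_{n-1}>0$ are unimodular coordinates, and
$U(x)=\sum_m\cut_m(\pi)g_m$. Integrating over each such cone gives the second
equality.
\end{proof}

Let $L_\pi(q)$ be the following $n\times n$ matrix. For each edge $j\to i$ of
$G_\pi$, its $(i,j)$ entry is $-(1+q)$ and its $(j,i)$ entry is $-q$. The other
off-diagonal entries vanish, and all row sums are zero. Write $L^{(r)}_\pi(q)$
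for this matrix with row and column $r$ deleted.

\begin{theorem}\label{thm:formula}
Suppose that every node of $G$ is reachable from the node $r$ by a directed path.
For exponential weights,
\[
  \sum_{k=0}^{n-1}\EE f_k(G)\,q^k
  =\sum_{\pi}\frac{\det L_\pi^{(r)}(q)}{\cut_1(\pi)\cdots\cut_{n-1}(\pi)},
\]
where $\pi$ ranges over the orderings for which $G_\pi$ is weakly connected.
\end{theorem}

\begin{proof}
Consider the linear form $\varphi(x)=\sum_i(x_i-x_r)$. A recession direction $y$
of $\Q(G,w)$ satisfies $y_i\le y_r$ for all $i$. Thus $\varphi$ attains a maximum
on every face. For a spanning tree $T$ we have
\[
  \varphi(x)=\sum_{e=(j\to i)\in T}\pm n_e\,(x_i-x_j),
\]
where $n_e\ge1$ is the number of nodes that $e$ separates from $r$ in $T$, and
the sign is positive exactly when $e$ points away from $r$. In particular
$\varphi$ is not constant on any one-dimensional face, so each face has a unique
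maximizing vertex.

A face with tight set $F\subseteq T$ is maximized at the vertex $T$ if and only
if relaxing any edge of $T\setminus F$ decreases $\varphi$. This means that $F$
contains all edges of $T$ that point towards $r$. If there are $\iota(T)$ such
edges, we obtain
\[
  \sum_kf_k(G)\,q^k=\sum_{T\text{ vertex}}q^{\iota(T)}(1+q)^{n-1-\iota(T)}.
\]
Take expectations using Lemma~\ref{lem:tree} and exchange the two sums. By the
directed matrix-tree theorem, the sum of $q^{\iota(T)}(1+q)^{n-1-\iota(T)}$ over
the spanning trees of $G_\pi$ is $\det L^{(r)}_\pi(q)$.
\end{proof}

\begin{example}
For $\kappa_3$ and $r=1$, the orderings $123$, $132$ and $213$ contribute
\[
  \frac{2(1+q)^2+q(1+q)}4+\frac{(1+q)^2}2+\frac{q(1+q)}2
  =1+\frac{11}4q+\frac74q^2,
\]
in agreement with Example~\ref{ex:triangle}.
\end{example}

We denote the unsigned Stirling numbers of the first kind by $\stirling nk$.

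\begin{theorem}\label{thm:stirling}
For exponential weights,
\[
  \sum_{k=0}^{n-1}\EE f_k(K_n)\,q^k=\prod_{m=1}^{n-1}\Bigl(1+\frac{nq}{m}\Bigr),
  \qquad\text{that is,}\qquad
  \EE f_k(K_n)=\frac{n^k}{(n-1)!}\stirling{n}{k+1}.
\]
In particular, the expected number of vertices is $n^n/n!$.
\end{theorem}

\begin{proof}
For every ordering, $\cut_m(\pi)=m(n-m)$, so each denominator in
Theorem~\ref{thm:formula} equals $(n-1)!^2$. If rows and columns are listed in
the order $\pi$, then $L_\pi(q)$ becomes
\[
  L=q(nI-J)+L_0 .
\]
Here $J$ is the all-ones matrix, and $L_0$ is lower triangular with diagonal
$0,1,\dots,n-1$ and entries $-1$ below it. The root takes each position in
$(n-1)!$ orderings. Hence the expected face polynomial is $1/(n-1)!$ times the
sum of the principal minors of $L$ of size $n-1$.

Since $L\mathbf 1=0$, this sum is the determinant of the map induced by $L$ on
$\RR^n/\RR\mathbf 1$. On that quotient, $nI-J$ acts as multiplication by $n$, and
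$L_0$ has eigenvalues $1,\dots,n-1$. So the determinant is
$\prod_{m=1}^{n-1}(nq+m)$.
\end{proof}

The product in the last step is the known generating function of rooted labeled
trees by descents, see E\u{g}ecio\u{g}lu and Remmel \cite{ER}.

\section{Facets for the complete DAG}\label{sec:facets}

The weights are exponential until Section~\ref{sec:other}, and all paths are
directed. The \emph{span} of an edge or a path from $j$ to $i$ is $i-j$. In the
complete DAG on $\{0,\dots,d\}$, let $D_d$ be the least weight of a path from $0$
to $d$ with at least two edges, with $D_1=\infty$. By Proposition~\ref{prop:AF},
an edge of span $d$ gives a facet exactly when its weight is smaller than a copy
of $D_d$ that is independent of this weight. The $d-1$ paths with two edges are
edge-disjoint, so
\begin{equation}\label{eq:twoedge}
  \PP(D_d>t)\le e^{-c(d-1)t^2}\qquad(0\le t\le1).
\end{equation}

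\subsection{Shortest paths}

We locate $D_d$ by the first and second moment methods. There are
$\binom{\ell-1}{k-1}\le\ell^{k-1}/(k-1)!$ paths with $k$ edges between two nodes
at distance $\ell$. The weight of each has density $e^{-s}s^{k-1}/(k-1)!$. The
sum of these densities over all paths is therefore at most
\begin{equation}\label{eq:intensity}
  \sum_{k\ge1}\frac{(\ell s)^{k-1}}{(k-1)!^2}=I_0\bigl(2\sqrt{\ell s}\bigr).
\end{equation}
Here $I_0$ and $I_1=I_0'$ are modified Bessel functions. We use that $I_0$ is
increasing, that $I_0(z)\le e^z$, and that
$I_0(z)\asymp I_1(z)\asymp e^z/\sqrt z$ for $z\ge1$. The expected number of these
paths that have weight at most $y$ is bounded by
\begin{equation}\label{eq:M}
  M(\ell,y)=\int_0^yI_0\bigl(2\sqrt{\ell s}\bigr)\,ds
  =\sum_{k\ge1}\frac{\ell^{k-1}y^k}{(k-1)!\,k!}
  =\frac{z\,I_1(z)}{2\ell},\qquad z=2\sqrt{\ell y}.
\end{equation}
We put $M(\ell,y)=0$ for $y<0$.

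\begin{lemma}\label{lem:decay}
Suppose $z=2\sqrt{\ell y}\ge1$, and let $a=\sqrt{y/\ell}$. For $0\le u<\ell$ and
$v\ge0$,
\[
  M(\ell-u,y-v)\le C\,M(\ell,y)\,e^{-\frac34(au+v/a)}.
\]
\end{lemma}

\begin{proof}
We may assume $v\le y$. Put $\sigma=au+v/a$, so that
$\sigma\le a\ell+y/a=z$. From $2\sqrt{(\ell-u)s}\le a(\ell-u)+s/a$ we get
\[
  M(\ell-u,y-v)\le a\int_0^{z-\sigma}I_0(s)\,ds
  \le\frac{Ca\,e^{z-\sigma}}{\sqrt{1+z-\sigma}}
  \le\frac{Ca\,e^{z}}{\sqrt z}\sqrt{1+\sigma}\,e^{-\sigma}.
\]
Since $a=z/(2\ell)$, equation \eqref{eq:M} gives $ae^z/\sqrt z\asymp M(\ell,y)$.
\end{proof}

For $d\ge3$ define
\[
  z_d=\log d-\tfrac12\log\log d,\qquad t_d=\frac{z_d^2}{4d},
\]
and let $t_1=t_2=0$. The choice is made so that $\sqrt{z_d}\,e^{z_d}\asymp d$.

\begin{proposition}\label{prop:distance}
For all sufficiently large $d$ and all $1\le A\le d^{1/3}$,
\[
  \PP\bigl(2\sqrt{dD_d}\le z_d-A\bigr)\le Ce^{-A}
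  \qquad\text{and}\qquad
  \PP\bigl(2\sqrt{dD_d}>z_d+21A\bigr)\le C/A^2 .
\]
\end{proposition}

\begin{proof}
Write $z=z_d$. By \eqref{eq:M}, the first probability is at most
$C\sqrt z\,e^{z-A}/d\le Ce^{-A}$. We prove the second bound in three steps.

\emph{Step 1: many endpoints.} Put
\[
  h=\Bigl\lfloor\frac d4\min\Bigl(\frac Az,1\Bigr)\Bigr\rfloor,\qquad
  \eta=\frac{A^2}h\le\frac{5(A^2+Az)}d,\qquad
  K=\Bigl\lceil\frac{A^2}4\Bigr\rceil .
\]
The number of nodes $i\in[1,h]$ with $w(0\to i)\le\eta$ is binomial with mean at
least $A^2/2$. The same holds for the nodes $j\in[d-h,d-1]$ with
$w(j\to d)\le\eta$. By Chebyshev's inequality, outside an event of probability
$C/A^2$ we can choose a set $S$ of $K$ nodes of the first kind and a set $T$ of
$K$ nodes of the second kind. Condition on the weights of all edges at $0$ and
$d$. This fixes $S$ and $T$ and does not affect the other weights.

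For $i\in S$ and $j\in T$ let $\ell=j-i\in[d-2h,d]$ and $y=z^2/(4\ell)$. Then
$M(\ell,y)\asymp1$. Call a path from $i$ to $j$ \emph{admissible} if it has at
most $\lceil z\rceil$ edges and no interior node in $S\cup T$. Call it
\emph{light} if moreover its weight is at most $y$. Let $N$ be the total number
of light paths. If $N>0$, then extending a light path to $0$ and $d$ shows
\[
  4dD_d\le\frac{z^2}{1-2h/d}+8d\eta
  \le z^2+Az+40(A^2+Az)\le(z+21A)^2 .
\]
By Chebyshev's inequality, it now suffices to prove $\EE N\asymp K^2$ and
$\operatorname{Var}N\le CK^3$.

\emph{Step 2: the mean.} For $k\ge z$, consecutive terms of the series
\eqref{eq:M} have ratio at most $1/4$. So the terms with $k\le\lceil z\rceil$
make up at least $3/4$ of its sum. For these $k$, the expected number of light
paths from $i$ to $j$ with $k$ edges is the $k$-th term times $1-o(1)$, because
$y\to0$ and $z(K+z)/d\to0$. Hence $\EE N\asymp K^2$.

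\emph{Step 3: the variance.} Edge-disjoint paths are independent. Thus
$\operatorname{Var}N$ is at most the expected number of ordered pairs $(P,P')$ of
light paths that share an edge. We use primes for the parameters of $P'$. A
\emph{detour} is a maximal subpath of $P'$ with at least one edge and with no
edge in $P$. An admissible path meets $S$ only at its start and $T$ only at its
end. So if there is no detour, then $P=P'$, and these pairs contribute $O(K^2)$.

Suppose there is exactly one detour. For the same reason, the shared edges form a
common initial segment and a common final segment of the two paths, not both
empty. The paths then have a common start or a common end, which leaves at most
$2K^3$ choices for their endpoints. If $m\ge1$ edges are shared, there are $m+1$
ways to divide them between the two segments. Fix their spans and weights, with
totals $u$ and $v$. The two middle parts are edge-disjoint, so by
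Lemma~\ref{lem:decay} the expected number of completions is at most
\[
  M(\ell-u,y-v)\,M(\ell'-u,y'-v)
  \le Ce^{-\frac32(au+v/a)}+Ce^{-\frac32(a'u+v/a')}.
\]
Each term on the right factors over the shared edges. Summing over the span of
one edge and integrating over its weight gives at most
\[
  \sum_{u\ge1}e^{-\frac32au}\int_0^\infty e^{-\frac32v/a}\,dv
  \le\frac2{3a}\cdot\frac{2a}3=\frac49 .
\]
These pairs therefore contribute at most $CK^3\sum_m(m+1)(4/9)^m=O(K^3)$.

Finally, suppose there are $r\ge2$ detours, and condition on the weights of a
light path $P$. There are $K^2$ choices for the endpoints of $P'$. Every endpoint
of a detour lies on $P$ or is an endpoint of $P'$, so there are at most
$(z+4)^{2r}$ choices for these, and they determine the shared edges. The spans
$\ell_1,\dots,\ell_r$ of the detours add up to at most $\ell'$. By
\eqref{eq:intensity} and the Cauchy--Schwarz inequality, the expected number of
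ways to fill in the detours is at most
\[
  \int_{\substack{s_1,\dots,s_r\ge0\\ s_1+\dots+s_r\le y'}}\
  \prod_{m=1}^r e^{2\sqrt{\ell_ms_m}}\,ds
  \le e^z(y')^r\le d\,(z^2/d)^r .
\]
Summing over $r\ge2$ and over $P$ gives $O(K^4z^8/d)$. This is $O(K^3)$ because
$K\le d^{2/3}$.
\end{proof}

\subsection{The identifiable edges}

Let $E^\flat$ be the edge set of the weighted transitive reduction of $\kappa_n$.
We compare it with the set
\[
  \Theta=\{\,j\to i\mid w(j\to i)\le t_{i-j}\,\},
\]
which contains each edge independently of the others.

\begin{theorem}\label{thm:facets}
For exponential weights, the symmetric difference of $E^\flat$ and $\Theta$ has
expected size $O(n\log^2n)$. Moreover,
\[
  f_1(\kappa_n)=\tfrac1{12}\,n\log^3 n-\tfrac18\,n\log^2n\,\log\log n+R_n,
  \qquad \EE|R_n|=O(n\log^2n).
\]
\end{theorem}

\begin{proof}
An edge of span $d$ lies in the symmetric difference when its weight is between
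$t_d$ and the corresponding copy of $D_d$. For large $d$, this has probability at
most
\[
  \int_0^{t_d}\PP(D_d\le t)\,dt+\int_{t_d}^{d^{-1/3}}\PP(D_d>t)\,dt
  +\PP(D_d>d^{-1/3}).
\]
The last term is at most $\exp(-cd^{1/3})$ by \eqref{eq:twoedge}. In the
integrals substitute $t=(z_d\mp s)^2/(4d)$. By Proposition~\ref{prop:distance},
their sum is at most
\[
  \frac Cd\int_0^{2d^{1/3}}\frac{z_d+s}{1+s^2}\,ds=O\Bigl(\frac{\log d}d\Bigr).
\]
There are fewer than $n$ edges of each span, so summing over $d$ proves the first
claim.

We have $z_d^2=\log^2d-\log d\,\log\log d+O(\log d)$. Therefore
\begin{align*}
  \EE|\Theta|&=\sum_{d<n}(n-d)(1-e^{-t_d})=n\sum_{d<n}t_d+O(n\log^2n)\\
  &=\frac n4\int_1^{\log n}(s^2-s\log s)\,ds+O(n\log^2n),
\end{align*}
which gives the two stated terms. The second claim follows, since
$f_1(\kappa_n)=|E^\flat|$ and $\operatorname{Var}|\Theta|\le\EE|\Theta|$.
\end{proof}

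Let $p_d=\EE(1-e^{-D_d})$ be the probability that an edge of span $d$ gives a
facet. We record from the proof that
\begin{equation}\label{eq:pd}
  p_d=t_d+O\Bigl(\frac{\log d}d\Bigr)\sim\frac{\log^2d}{4d},
\end{equation}
and we abbreviate $F_n=\frac1{12}n\log^3n$.

\begin{corollary}\label{cor:codim}
For exponential weights and fixed $k\ge1$, we have
$f_k(\kappa_n)/F_n^k\to1/k!$ in probability.
\end{corollary}

\begin{proof}
The upper bound follows from $f_k\le\binom{f_1}k$. For the lower bound, take $k$
edges $j\to i$ of $E^\flat$ whose intervals $[j,i]$ are pairwise disjoint. Divide
$[n]$ into $k$ consecutive blocks, each containing one of these intervals. By
Proposition~\ref{prop:AF}, the polytrope of each block has a point at which the
chosen edge is tight. After shifting each block sufficiently far below the
preceding ones, all inequalities between blocks hold. So the $k$ edges define a
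face.

Let $\Theta'$ consist of the edges of $\Theta$ of span at most $n/\log n$. As in
Theorem~\ref{thm:facets}, both $|\Theta'|/F_n$ and $|\Theta'\cap E^\flat|/F_n$
tend to $1$ in probability. The expected number of edges of $\Theta'$ starting at
a given node is $O(\log^3n)$. By independence, the expected number of pairs in
$\Theta'$ with intersecting intervals is $O(n^2\log^5n)=o(F_n^2)$. Hence, in
probability, all but $o(F_n^k)$ of the $k$-subsets of $\Theta'\cap E^\flat$
define faces.
\end{proof}

\subsection{Other distributions of the coefficients}\label{sec:other}

In this subsection $w^0$ denotes exponential weights, and $D_d$ and $p_d$ always
refer to $w^0$. An edge of weight $\infty$ is regarded as absent.

\begin{corollary}\label{cor:universal}
Let the weights on $\kappa_n$ be independent with a fixed common law on
$(0,\infty]$, such that $\PP(w\le t)\sim\lambda t$ as $t\downarrow0$ for some
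$\lambda>0$. Then $f_1(\kappa_n)/F_n\to1$ in $L^1$.
\end{corollary}

\begin{proof}
Rescaling all weights, we may assume $\lambda=1$. Then we can write
$w(e)=\Phi(w^0(e))$, where $\Phi$ is nondecreasing and $\Phi(s)\sim s$ at zero.
Fix $0<\delta<1/2$ and put $\rho=(1+\delta)/(1-\delta)$. Choose $s_0\le1$ with
$|\Phi(s)-s|\le\delta s$ for $s\le s_0$.

Consider an edge $e$ of span $d$, and suppose $\rho D_d\le s_0$. The least
$w$-weight of a competing path then lies between $(1-\delta)D_d$ and
$(1+\delta)D_d$. So $e$ gives a facet for both $w$ and $w^0$ if
$w^0(e)<D_d/\rho$, and for neither if $w^0(e)>\rho D_d$. The probability that the
two reductions disagree at $e$ is thus at most
\[
  \PP(\rho D_d>s_0)+(\rho-\rho^{-1})\,\EE\min(D_d,1)
  \le\PP(\rho D_d>s_0)+C\delta p_d .
\]
By \eqref{eq:twoedge} and \eqref{eq:pd}, the sum over all edges is at most
$C\delta F_n+o(F_n)$. Now let $\delta\to0$.
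\end{proof}

\begin{theorem}\label{thm:phase}
Let the coefficients on $\kappa_n$ be independent and uniform on $[0,b]$, with
$b$ fixed.
\begin{enumerate}
\item If $b<1$, then $\EE f_1(\kappa_n)\sim(1-b)\binom n2$.
\item If $b>1$, then $\EE f_1(\kappa_n)\sim c(b)\,n$ for a finite constant
$c(b)$. As $b\downarrow1$, we have $c(b)\sim\frac1{12}\log^3\frac1{b-1}$.
\end{enumerate}
\end{theorem}

\begin{proof}
The weights are $w=w^0-\eps$ with $\eps=\log b$. If $p_d(b)$ is the probability
that an edge of span $d$ gives a facet, then
$\EE f_1(\kappa_n)=\sum_{d<n}(n-d)p_d(b)$.

(1) Every competing path has weight at least $2|\eps|$. The least weight among
the two-edge paths tends to $2|\eps|$ in probability as $d\to\infty$. Hence
$p_d(b)\to\PP(w^0<|\eps|)=1-b$.

(2) If $D_d\le\eps$, some competing path has $w$-weight at most $-\eps$, which is
less than the weight of any edge. Choose $m$ with $\PP(D_{m+1}>\eps)\le1/2$.
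Disjoint groups of $m$ interior nodes give independent copies of $D_{m+1}$, so
\begin{equation}\label{eq:groups}
  p_d(b)\le\PP(D_d>\eps)\le2^{-\lfloor(d-1)/m\rfloor}.
\end{equation}
Thus $c(b)=\sum_dp_d(b)$ is finite, and $\EE f_1(\kappa_n)/n\to c(b)$.

Now let $\eps\downarrow0$. By Proposition~\ref{prop:distance} we may take
$m=\lceil\eps^{-1}\log^3(1/\eps)\rceil$. By \eqref{eq:groups}, the terms with
$d>3m\log m$ contribute $o(1)$ to $c(b)$. Subtracting $\eps$ from every weight
favors paths with several edges, so $p_d(b)\le p_d$. With \eqref{eq:pd} we obtain
\[
  c(b)\le\sum_{d\le3m\log m}p_d+o(1)\sim\tfrac1{12}\log^3(1/\eps).
\]

For the reverse inequality, fix $0<\delta<1$, let $d\le1/\eps$, and put
$t=(1-\delta)(\log d)^2/(4d)$. An edge $e$ of span $d$ with $w^0(e)\le t$ gives a
facet unless, for some $k$, a competing path with $k$ edges has $w^0$-weight at
most
\[
  t+k\eps\le\max\{(1+\delta)t,\ (1+\delta^{-1})k/d\}.
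\]
Using $k^k\le e^kk!$, the expected number of such paths is at most
\[
  M\bigl(d,(1+\delta)t\bigr)
  +\frac1d\sum_{k\ge1}\frac{e^k(1+\delta^{-1})^k}{(k-1)!}.
\]
This bound does not depend on $\eps$, and it tends to zero as $d\to\infty$ by
\eqref{eq:M}. Hence $p_d(b)\ge(1-\delta-o(1))(\log d)^2/(4d)$, uniformly for
$\eps\le1/d$. Sum over $d\le1/\eps$, let $\delta\to0$, and use $\eps\sim b-1$.
\end{proof}

\section{Vertices for the complete DAG}\label{sec:vertices}

We return to exponential weights and write $v_n=\EE f_{n-1}(\kappa_n)$. Let
$\tau(H)$ be the number of spanning trees of a graph $H$. Lemma~\ref{lem:tree},
applied to $G=\kappa_n$, gives
\begin{equation}\label{eq:vn}
  v_n=\int_{\TA^{n-1}}\tau(G_x)\,e^{-U(x)}\,dx .
\end{equation}
We bound this integral from below using points $x$ whose coordinates fluctuate
around a decreasing line. To count the trees we use the following result.

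\begin{theorem}[Kostochka \cite{Kostochka}]\label{thm:kostochka}
A connected simple graph $H$ with $N$ nodes and minimum degree at least $K\ge3$
satisfies
\[
  \log\tau(H)\ge\sum_i\log\deg_H(i)-CN\,\frac{\log^2K}K .
\]
\end{theorem}

\begin{theorem}\label{thm:vertices}
For exponential weights, the limit $\gamma=\lim_nv_n^{1/n}$ exists, and
\[
  3<4\cdot3^{1/5}e^{-1/2}\le\gamma\le4 .
\]
\end{theorem}

\begin{proof}
In $\kappa_{m+n}$, take a vertex of the polytrope of the first $m$ nodes and a
vertex of the polytrope of the last $n$ nodes. Shift the second one upwards as
far as the inequalities between the two blocks allow. The result is a vertex for
$\kappa_{m+n}$, from which the pair can be recovered. The blocks are independent,
so $v_{m+n}\ge v_mv_n$. By Fekete's lemma $\gamma$ exists, and $\gamma\le4$ by
\eqref{eq:catalan}.

If $x$ is a random point of $\TA^{N-1}$ with differential entropy
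$\operatorname{Ent}(x)$, then \eqref{eq:vn} and Jensen's inequality give
\begin{equation}\label{eq:jensen}
  \log v_N\ge\operatorname{Ent}(x)+\EE\log\tau(G_x)-\EE U(x).
\end{equation}
Fix $0<\eps<1/5$ and $K\ge3$. Put $N=K+n$ and $L=\eps n$, and let $n\to\infty$.
We call the first $K$ nodes auxiliary, and label the remaining main nodes
$1,\dots,n$. Let $\xi,\xi',\xi_1,\dots,\xi_n$ be independent with density $1-|s|$
on $[-1,1]$. This density has entropy $1/2$ and variance $1/6$. Set
\[
  x_i=\frac{12}L\Bigl(\xi_i-\frac iL\Bigr)\qquad(1\le i\le n).
\]
Then $|x_i|<B/n$ for a constant $B=B(\eps)$. Fix the first auxiliary coordinate
at $-B/n$, and choose the others independently and uniformly in
$[-(B+1)/n,-B/n]$. In $G_x$ every auxiliary node is adjacent to every main node.
So $G_x$ is connected and has minimum degree at least $K$.

\emph{Entropy and energy.} We have
$\operatorname{Ent}(x)=n\bigl(\tfrac12+\log(12/L)\bigr)-o(n)$. The edges at
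auxiliary nodes contribute to $U(x)$ an amount bounded in terms of $K$ and
$\eps$. The remaining edges contribute in expectation at most
\[
  \frac{12n}L\sum_{r\ge1}\EE\Bigl(\xi'-\xi-\frac rL\Bigr)_+
  \le12n\int_0^\infty\EE(\xi'-\xi-s)_+\,ds
  =6n\,\EE(\xi'-\xi)_+^2=n .
\]

\emph{Degrees.} Main nodes $j<i$ are adjacent when $\xi_i-\xi_j>(i-j)/L$. Given
$\xi_i$, the number $Y_i$ of main neighbors of $i$ is thus a sum of independent
indicators. For any such sum $Y$ with mean $\mu$, Chebyshev's inequality shows
that $\EE\log\max(Y,1)$ is at least $\log(1+\mu)-C$, and at least $\log\mu-o(1)$
as $\mu\to\infty$.

If $i$ has at least $2L$ main nodes on each side, the conditional mean of $Y_i$
is $L\,g(\xi_i)+O(1)$, where
\[
  g(s)=\EE|\xi-s|=\tfrac13\bigl(1+3s^2-|s|^3\bigr)\ge\tfrac13
  \qquad(|s|\le1).
\]
For these nodes, $\EE\log\deg(i)\ge\log L+\EE\log g(\xi)-o(1)$. Each of the other
$O(\eps n)$ main nodes has at least $2L$ main nodes on one side, so its
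conditional mean is at least $L(1-|\xi_i|)^3/6-1$. As $\log(1-|\xi|)$ is
integrable, these nodes satisfy $\EE\log\deg(i)\ge\log L-C$.
Theorem~\ref{thm:kostochka} now yields
\[
  \EE\log\tau(G_x)\ge
  n\Bigl(\log L+\EE\log g(\xi)-C\eps-C\frac{\log^2K}K-o(1)\Bigr).
\]

Insert the three estimates into \eqref{eq:jensen}; the terms $\log L$ cancel.
Letting $n\to\infty$, and then $\eps\to0$ and $K\to\infty$, we find
\[
  \log\gamma\ge\log12-\tfrac12+\EE\log g(\xi).
\]
The variable $3\xi^2-|\xi|^3$ takes values in $[0,2]$ and has mean
$\frac12-\frac1{10}=\frac25$. On that interval $\log(1+s)\ge\frac s2\log3$ by
concavity. Hence $\EE\log g(\xi)\ge-\frac45\log3$, and
$\gamma\ge4\cdot3^{1/5}e^{-1/2}=3.02\ldots$
\end{proof}

\section{Outlook}

For exponential weights, we have found every expected face number of the complete
digraph, and the asymptotic face numbers of the complete DAG in fixed
codimension. For the vertices of the complete DAG we only have bounds. These
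concern the expectation, which may be dominated by atypical weights.

\begin{question}
What is the value of $\gamma$? Does the typical number of vertices of
$\Q(\kappa_n,w)$ also grow faster than $e^n$?
\end{question}

Proposition~\ref{prop:distance} shows that $2\sqrt{dD_d}-z_d$ is tight. A limit
law for this variable is the natural route to the next term in
Theorem~\ref{thm:facets}.

\begin{question}
Does $\EE R_n/(n\log^2n)$ converge? Does the number of identifiable parameters
satisfy a central limit theorem?
\end{question}

Finally, Theorem~\ref{thm:formula} is a sum over orderings, and we could evaluate
it for $K_n$ because all orderings give isomorphic graphs.

\begin{question}
For which families of DAGs does the expected face polynomial have a closed form?
\end{question}

\end{document}
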